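# Robustness Transfer via Distillation and Mixup: Short Proofs and Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Awais et al. support their robustness transfer method, MixACM, with two theorems. One bounds the robust test error of a student by an adversarial loss and a distillation loss. The other bounds adversarial losses by mixup losses. How simply can they be proved? We prove the mixup bound by comparing both of its sides with the loss at a single point. The argument gives the second-order inequality treated in the original proof, with the optimal constant in the attack radius. For logistic regression it needs no approximation at all. We also give short proofs of the transfer bound for a fixed student and of a corrected version for all students at once. We do not prove the strongest readings of the printed statements, because they are false. We give a counterexample for each change that we make.

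## 1 Introduction

A network trained against adversarial perturbations is expensive to obtain, so it is natural to reuse it as a teacher. Awais et al. [1] justify this in two steps. Their *transfer bound* (Theorem 4.1) controls the robust error of a student through its distance from the teacher. Their *mixup bound* (Theorem 4.2) replaces worst-case perturbations by mixup examples.

Both proofs are long. The first splits the students into dyadic classes, estimates the complexity of each class, and takes a union bound. The second computes Beta posteriors, expands the adversarial and mixup losses separately, and compares the expansions order by order.

Is this machinery needed? We show that it is not. On average, mixup moves an input $x$ to $(1-t)x$ for an explicit $t$. For a convex loss, the mixup loss is therefore at least the loss at that point. A symmetry of the sigmoid shows that a small attack costs at most the same amount. For the transfer bound, the part that is true follows from standard concentration and the triangle inequality.

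Our results are the following.

1. **Mixup bound.** Theorem 1.2 of the present paper proves the second-order inequality of [1] for every mixing distribution. It also proves the exact inequality for linear models, and an exact inequality with an explicit error term for networks.
2. **Transfer bound.** Theorem 1.1 proves the printed inequality for each fixed student. It also proves a bound for all students simultaneously, with one additional label-free term.
3. **Limits.** Read uniformly over students, the printed transfer bound can fail with probability one. The mixup bound can fail for the exact losses of ReLU networks, for uncentered data, and at the printed radius when the distillation weight exceeds one (Propositions 2.1 and 2.2).

## 2 Related Work

**Generalization and Distillation.** Suzuki et al. [10] and Hsu et al. [7] bound the risk of a model through a simpler model that is close to it in population. They estimate that distance by local Rademacher complexity and by data augmentation, respectively. Bazinet et al. [3] use held-out unlabeled data. Our uniform transfer bound is the adversarial form of the comparison used in these works, and the idea is theirs. Foster et al. [5] study the difficulty with sample-dependent hypothesis classes that underlies our first counterexample.

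**Mixup and Robustness.** The closest earlier proof is that of Zhang et al. [12, Theorems 3.1 and 3.3], which [1] extends to distillation. It compares second-order approximations, even for logistic regression. Several of our ingredients are known:

- Linearity of the loss in the label turns mixup into a perturbation of the inputs alone [2, 12].
- Mixup shrinks the data toward their mean [4].
- In a generalized linear model, input noise contributes a convex, label-free term to which Jensen's inequality applies [11].

We add the reflection inequality (7), which bounds the adversarial side by the same quantity as the mixup side. We are not aware of an earlier exact comparison of this kind.

## 3 Setup

The sample $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from $P$, with $x_i\in\mathbb R^d$. We write $P\psi$ and $P_n\psi$ for the population and sample means of a function $\psi$. Suprema are assumed measurable. We use $\delta$ for perturbations and $\eta\in(0,1)$ for the failure probability.

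**Adversarial Augmentation**: For a loss $L$ and the perturbation set $U=\{\delta:\|\delta\|_\infty\le\epsilon\}$, the adversarial loss [8] is
$$
\tilde{\mathcal L}(f,\mathcal D)=\frac1n\sum_{i=1}^n\sup_{\delta\in U}L(f(x_i+\delta),y_i).
$$
Both open and closed balls appear in [1]. We use closed balls, which makes no difference to these suprema for continuous models.

**Mixup Augmentation**: Let $\lambda$ have any distribution on $[0,1]$. The mixup loss is
$$
\mathcal L_{mix}(f,\mathcal D)=\frac1{n^2}\sum_{i,j}\mathbb E\,L\big(f(\lambda x_i+(1-\lambda)x_j),\ \lambda y_i+(1-\lambda)y_j\big).
$$
Given $\lambda$, let $V=1-\lambda$ with probability $\lambda$, and let $V=\lambda$ otherwise. Let $J$ be an independent uniform index, and put
$$
\xi_i=V(x_J-x_i),\qquad t=\mathbb EV=2\,\mathbb E[\lambda(1-\lambda)].
$$
Suppose $L$ is affine in the label. Each summand then splits into a $y_i$ part of weight $\lambda$ and a $y_j$ part of weight $1-\lambda$. Exchanging $i$ and $j$ in the second part gives
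$$
\mathcal L_{mix}(f,\mathcal D)=\frac1n\sum_{i=1}^n\mathbb E\,L(f(x_i+\xi_i),y_i).\tag{1}
$$
For Beta-distributed $\lambda$, the law of $1-V$ is the mixture called $\tilde P_\lambda$ in [1]. Thus $t$ is their $\mathbb E_{\tilde P_\lambda}[1-\lambda]$.

The *second-order* adversarial and mixup losses are obtained from $\tilde{\mathcal L}$ and (1) by replacing $\delta\mapsto L(f(x_i+\delta),y_i)$ with its quadratic Taylor polynomial at $0$. These are the quantities compared in the proof of [1, Theorem 4.2].

## 4 Analysis: What Can Be Transferred?

We first state the two bounds and then explain why they differ from the printed ones. All proofs are in the supplementary material.

### 4.1 Theoretical Analysis

**Robustness Transfer.** Let the labels lie in $\{1,\dots,K\}$ and let the students $f\in\mathcal F$ take values in $\mathbb R^K$. For $\gamma>0$, set
$$
L(v,y)=1-\phi_y(v),\qquad \phi_y(v)=\frac{e^{v_y/\gamma}}{\sum_k e^{v_k/\gamma}},\qquad
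\psi_f(x,y)=\sup_{\delta\in U}L(f(x+\delta),y).
$$
The robust error $\mathrm{Err}(f)$ is the probability that $\arg\max_k f(x+\delta)_k\ne y$ for some $\delta\in U$, with ties broken arbitrarily.

Fix a teacher feature map $h^T$ and a class $\mathcal G$ of top models. Let $\Psi_T=\{\psi_{g\circ h^T}:g\in\mathcal G\}$. Its empirical Rademacher complexity is
$$
\mathfrak R_S(\Psi_T)=\mathbb E_\varepsilon\sup_{\psi\in\Psi_T}\frac1n\sum_i\varepsilon_i\psi(x_i,y_i),
$$
where the $\varepsilon_i$ are independent uniform signs. The distillation loss is
$$
\tilde{\mathcal L}_{dis}(f,\mathcal D)=\inf_{g\in\mathcal G}\frac1n\sum_i\sup_{\delta\in U}\big|f(x_i+\delta)-g\circ h^T(x_i+\delta)\big|,
$$
where $|\cdot|$ may be any $\ell_p$ norm. The inequality printed in [1, Theorem 4.1] is
$$
\mathrm{Err}(f)\le2\tilde{\mathcal L}(f,\mathcal D)+\frac8\gamma\tilde{\mathcal L}_{dis}(f,\mathcal D)+4\mathfrak R_S(\Psi_T)+\frac{16}n+6\sqrt{\frac{2/\eta}{2n}}.\tag{2}
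$$
A logarithm seems to be missing from the last term. Everything we say about (2) holds with either $2/\eta$ or $\log(2/\eta)$. Finally, define
$$
\Delta_{f,g}(x)=\min\Big\{2\gamma,\ \sup_{\delta\in U}\|f(x+\delta)-g\circ h^T(x+\delta)\|_\infty\Big\}.
$$

**Theorem 1.1.**

*(a) For each fixed $f$, inequality (2) holds with probability at least $1-\eta$.*

*(b) With probability at least $1-\eta$, all $f\in\mathcal F$ simultaneously satisfy*
$$
\mathrm{Err}(f)\le2\tilde{\mathcal L}(f,\mathcal D)+\frac1\gamma\inf_{g\in\mathcal G}\big(P_n\Delta_{f,g}+P\Delta_{f,g}\big)+4\mathfrak R_S(\Psi_T)+6\sqrt{\frac{\log(2/\eta)}{2n}}.\tag{3}
$$
*On this event, (2) holds for every $f$ such that $P\Delta_{f,g}\le7P_n\Delta_{f,g}+16\gamma/n$ for all $g\in\mathcal G$.*

The function $\Delta_{f,g}$ is bounded and involves no labels. Once $f$ and $g$ have been chosen, the new term $P\Delta_{f,g}$ can be estimated on fresh unlabeled inputs.

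**Adversarial Loss and Mixup.** Now let $y_i\in\{0,1\}$, let $f$ be real-valued, and take the logistic loss $L(z,y)=\log(1+e^z)-yz$. The teacher supplies soft labels $y_i^*\in[0,1]$, and $\mathcal D_{dis}=\{(x_i,y_i^*)\}_{i=1}^n$. With $\sigma(z)=1/(1+e^{-z})$, write
$$
z_i=f(x_i),\qquad p_i=\sigma(z_i),\qquad w_i=\nabla f(x_i),\qquad R=\min_i|\cos(w_i,x_i)|.
$$
If $w_i=0$, the cosine may be given any value in $[0,1]$. We assume the following, for all $i$.

- **(A1)** $f(x_i)=w_i^\top x_i$, $\ \nabla^2f(x_i)=0$, and $\|x_i\|_2\ge c_x\sqrt d$ with $c_x>0$.
- **(A2)** $(2y_i-1)z_i\ge0$ and $|y_i^*-p_i|\le\beta|y_i-p_i|$.
- **(A3)** $\sum_jx_j=0$.

Assumptions (A1) and (A2) are those in the appendix of [1]. The two identities in (A1) hold almost everywhere for bias-free ReLU and max-pooling networks. Assumption (A3) is not stated in [1], but the proof there uses it when it drops the sample mean.

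**Theorem 1.2.** *Assume (A1)–(A3). Let $\alpha\ge0$ with $\alpha\beta\le1$, and let*
$$
0\le\epsilon\le\kappa\,c_xR\,t,\qquad\kappa=\frac{1-\alpha\beta}{1+\alpha\beta}.
$$
*Let $U$ be the $\ell_\infty$ ball of radius $\epsilon$ or the $\ell_2$ ball of radius $\epsilon\sqrt d$.*

*(a) The second-order losses satisfy*
$$
\tilde{\mathcal L}(f,\mathcal D)+\alpha\tilde{\mathcal L}(f,\mathcal D_{dis})\le\mathcal L_{mix}(f,\mathcal D)+\alpha\mathcal L_{mix}(f,\mathcal D_{dis}).\tag{4}
$$

*(b) If $f$ is linear, the exact losses satisfy (4). For general $f$, they satisfy (4) after adding to its right side*
$$
\frac{1+\alpha}n\sum_{i=1}^n\Big(\sup_{\delta\in U}|e_i(\delta)|+\mathbb E|e_i(\xi_i)|\Big),\qquad e_i(\delta)=f(x_i+\delta)-z_i-w_i^\top\delta.
$$

The radius in [1] has $(1-\alpha\beta)/(1+\beta)$ in place of $\kappa$. Whenever that radius is nonnegative, ours is at least as large, except when $\alpha>1$ and $0<\alpha\beta<1$. In that case the printed claim is false, as we show next. With $\alpha=0$, part (b) also removes the approximation from the mixup–adversarial comparison for logistic regression in [12].

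### 4.2 Limitations of the Printed Statements

**Proposition 2.1.** *Let $\epsilon\ge0$, $\gamma>0$ and $n\ge100/\eta$. There are a distribution $P$, a teacher $h^T$, a class $\mathcal G$ and a finite class $\mathcal F$ of ReLU networks such that, with probability one, some $f\in\mathcal F$ violates (2).*

The proof in [1] applies the standard Rademacher bound to classes $\Psi_j$ that are defined using the sample. That bound requires a class fixed in advance. A trained student depends on the sample, so it is covered by (3) but not, in general, by (2).

**Proposition 2.2.** *Fix any mixing distribution with $t>0$, such as any Beta distribution.*

*(a) Let $0\le\beta\le1$, $\alpha\beta<1$ and $\kappa'>\kappa$. There is a linear example satisfying (A1)–(A3) in which (4) fails at $\epsilon=\kappa'c_xRt$, for both the exact and the second-order losses. In particular, the radius in [1] is too large when $\alpha>1$ and $0<\alpha\beta<1$.*

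*(b) For every $\epsilon>0$, there is a bias-free ReLU network satisfying (A1)–(A3), with $R=1$ and $c_x=1/2$, for which the exact losses violate (4).*

*(c) Without (A3), inequality (4) can fail for every $\epsilon>0$, for both kinds of losses.*

## 5 Conclusion

The mixup bound follows from convexity and one symmetry of the sigmoid. This proof also gives the optimal constant and an exact statement for linear models. The transfer bound has a short proof once agreement with the teacher is measured in population as well as on the sample. Agreement near the training points alone does not certify robustness for an unrestricted student.

## References

[1] M. Awais, F. Zhou, C. Xie, J. Li, S.-H. Bae, and Z. Li. MixACM: Mixup-based robustness transfer via distillation of activated channel maps. *NeurIPS*, 2021. arXiv:2111.05073.

[2] G. P. Archambault, Y. Mao, H. Guo, and R. Zhang. MixUp as directional adversarial training. arXiv:1906.06875, 2019.

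[3] M. Bazinet, V. Zantedeschi, and P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.

[4] L. Carratino, M. Cissé, R. Jenatton, and J.-P. Vert. On mixup regularization. arXiv:2006.06049, 2020.

[5] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. arXiv:1904.04755, 2019.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[7] D. Hsu, Z. Ji, M. Telgarsky, and L. Wang. Generalization bounds via distillation. arXiv:2104.05641, 2021.

[8] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. arXiv:1706.06083, 2017.

[9] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

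[10] T. Suzuki, H. Abe, and T. Nishimura. Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network. *ICLR*, 2020. arXiv:1909.11274.

[11] S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. arXiv:1307.1493, 2013.

[12] L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, and J. Zou. How does mixup help with robustness and generalization? *ICLR*, 2021. arXiv:2010.04819.

# Supplementary Material

## A Theoretical Results

We prove the two theorems and then give the counterexamples. We use two published results about $[0,1]$-valued functions and i.i.d. samples.

- **Hoeffding's inequality** [6]. For a fixed $\psi$, with probability at least $1-\eta$,
$$P\psi\le P_n\psi+\sqrt{\log(1/\eta)/(2n)}.$$
- **The Rademacher bound** [9, Theorem 3.3]. For a fixed class $\Psi$, with probability at least $1-\eta$, all $\psi\in\Psi$ satisfy
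$$P\psi\le P_n\psi+2\mathfrak R_S(\Psi)+3\sqrt{\log(2/\eta)/(2n)}.$$

### A.1 Proof of Theorem 1.1

If the logits $v$ predict a label other than $y$, then $\phi_y(v)\le1/2$. Hence $\mathrm{Err}(f)\le2P\psi_f$. Also $P_n\psi_f=\tilde{\mathcal L}(f,\mathcal D)$. Hoeffding's inequality now gives (a), because the remaining terms of (2) are nonnegative.

For (b), differentiation gives $\|\nabla\phi_y\|_1=2\phi_y(1-\phi_y)/\gamma\le1/(2\gamma)$. Since $0\le L\le1$, it follows that
$$
|\psi_f-\psi_{g\circ h^T}|\le\Delta_{f,g}/(2\gamma).\tag{5}
$$
Let $r=2\mathfrak R_S(\Psi_T)+3\sqrt{\log(2/\eta)/(2n)}$. Apply (5), then the Rademacher bound for $\Psi_T$, then (5) again. With probability at least $1-\eta$, for all $f$ and $g$,
$$
P\psi_f\le P\psi_{g\circ h^T}+\frac{P\Delta_{f,g}}{2\gamma}
\le P_n\psi_{g\circ h^T}+r+\frac{P\Delta_{f,g}}{2\gamma}
\le P_n\psi_f+r+\frac{P_n\Delta_{f,g}+P\Delta_{f,g}}{2\gamma}.
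$$
Doubling and taking the infimum over $g$ proves (3). The last assertion follows from $\inf_gP_n\Delta_{f,g}\le\tilde{\mathcal L}_{dis}(f,\mathcal D)$. $\square$

### A.2 Proof of Theorem 1.2

We prove the inequality one training point at a time. Fix $i$ and drop the index. Define
$$
m(\delta,y')=L(z,y')+(p-y')\,w^\top\delta+B(w^\top\delta),\tag{6}
$$
where
$$
B(u)=\tfrac12\sigma'(z)u^2\ \text{ for (a)},\qquad
B(u)=u^2\int_0^1(1-v)\,\sigma'(z+vu)\,dv\ \text{ for (b)}.
$$
In case (a), $m$ is the quadratic Taylor polynomial of $L(f(x+\delta),y')$, since $\nabla^2f(x)=0$. In case (b), Taylor's formula with integral remainder gives $m(\delta,y')=L(z+w^\top\delta,y')$ exactly. In both cases $B$ is convex, and
$$
B(tz)\le B(-tz).\tag{7}
$$
In case (a) this is an equality. In case (b) it holds because $\sigma'$ is a decreasing function of the absolute value of its argument, and $|z+vtz|\ge|z-vtz|$.

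Put
$$
q=|y-p|,\qquad s=t|z|,\qquad C=L(z,y)+\alpha L(z,y^*)+(1+\alpha)B(-tz).
$$
By (A2), $(y-p)tz=qs$ and $|y^*-p|\le\beta q$.

*The adversarial side.* For $\delta\in U$, assumption (A1) gives
$$
|w^\top\delta|\le\epsilon\sqrt d\,\|w\|_2\le\kappa t\,\|x\|_2\|w\|_2|\cos(w,x)|=\kappa s\le s.
$$
A convex function on $[-s,s]$ is largest at an endpoint, so (7) gives $B(w^\top\delta)\le B(-tz)$. Substituting into (6),
$$
\sup_{\delta\in U}m(\delta,y)+\alpha\sup_{\delta\in U}m(\delta,y^*)\le C+(1+\alpha\beta)q\kappa s=C+(1-\alpha\beta)qs.
$$

*The mixup side.* By (A3), $\mathbb E\xi=-tx$, so $\mathbb E\,w^\top\xi=-tz$. Jensen's inequality for $B$ gives
$$
\mathbb E\,m(\xi,y)+\alpha\,\mathbb E\,m(\xi,y^*)\ge C+(y-p)tz+\alpha(y^*-p)tz\ge C+(1-\alpha\beta)qs.
$$

The two bounds coincide. Averaging over $i$ and using (1) proves (a), and proves (b) for linear $f$.

For general $f$, note that $L(\cdot,y')$ is $1$-Lipschitz when $y'\in[0,1]$. So in case (b), $|L(f(x+\delta),y')-m(\delta,y')|\le|e(\delta)|$. Applying this to the two suprema and the two expectations gives the stated error term. $\square$

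### A.3 Proof of Proposition 2.1

Take $d=1$ and $K=2$. Let $x$ be uniform on the points $a_k=k(2\epsilon+1)$ for $1\le k\le n^2$, and let $y=1$ always. The intervals $I_k=[a_k-\epsilon,a_k+\epsilon]$ are disjoint. Put $M=\gamma\log n$, $h^T\equiv(M,0)$ and $\mathcal G=\{\mathrm{id}\}$.

For $A\subseteq\{1,\dots,n^2\}$, let $f_A=(M,0)$ on $I_k$ when $k\in A$, and $f_A=(-M,0)$ on the other intervals. Extend $f_A$ linearly across the gaps and constantly at both ends. It is continuous and piecewise linear, hence a ReLU network with one hidden layer. Let $\mathcal F$ consist of all the $f_A$. This class does not depend on the sample.

Given any sample, let $A$ be the set of indices it contains. Then
$$
\tilde{\mathcal L}(f_A,\mathcal D)=\frac1{n+1},\qquad\tilde{\mathcal L}_{dis}(f_A,\mathcal D)=0,\qquad\mathfrak R_S(\Psi_T)=0,
$$
the last because $\Psi_T$ has one element. So the right side of (2) is at most $18/n+6/\sqrt{n\eta}\le0.78$. But $f_A$ misclassifies every unseen point, so $\mathrm{Err}(f_A)\ge1-1/n\ge0.99$. $\square$

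### A.4 Proof of Proposition 2.2

**(a)** Take $d=1$, the data $(1,1)$ and $(-1,0)$, and $f(x)=\theta x$ with $\theta>0$. Let $p=\sigma(\theta)$ and $q=1-p$, and set
$$
y_1^*=p-\beta q\in(0,1),\qquad y_2^*=1-y_1^*.
$$
These labels come from a linear teacher. Assumptions (A1)–(A3) hold with $R=1$. Choose $c_x<1$ so that $\kappa'c_x>\kappa$. Then $\epsilon>\kappa t$.

The two points contribute equally, by symmetry. For either choice of $B$ in (6), we have $0\le B(u)\le u^2/8$. Hence, as $\theta\to0$, the left side of (4) minus its right side equals
$$
q\theta\big[(1+\alpha\beta)\epsilon-(1-\alpha\beta)t\big]+O(\theta^2).
$$
The bracket is positive and $q\to1/2$, so (4) fails for small $\theta$.

**(b)** Take $d=2$, the data $((1,0),1)$ and $((-1,0),0)$, and
$$
f(u_1,u_2)=u_1-M\max\Big\{0,\ u_2-\frac\epsilon2|u_1|\Big\}.
$$
This is a bias-free ReLU network with two hidden layers. It equals $u_1$ near both training points. With $y_i^*=p_i$, assumptions (A1)–(A3) hold with $R=1$ and $c_x=1/2$.

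All mixup inputs have $u_2=0$, so the right side of (4) does not depend on $M$. However, $f(1,\epsilon)=1-M\epsilon/2$ and all losses are nonnegative. The left side therefore tends to infinity with $M$.

**(c)** Take $n=d=1$, the data point $(1,1)$, $f(x)=x$ and $y_1^*=p_1$. Then $\xi_1=0$, so both mixup losses equal the unperturbed losses. Both adversarial losses are at least the unperturbed losses. The one for $\mathcal D$ is strictly larger for every $\epsilon>0$, as $\delta=-\epsilon$ in (6) shows. $\square$
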